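# A secant Maximum Principle for optimal control problems with state constraints and non-Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shvartsman proved the Pontryagin Maximum Principle (PMP) with state constraints when the optimal vector field is differentiable at the optimal trajectory and is calm there with an integrable constant. We remove both assumptions. For data that are continuous in the state and the control, with an integrable bound for the optimal control only, we prove an approximate PMP in which derivatives are replaced by secant matrices. It holds on every finite subset of a set of times of full measure. Away from active state constraints, its error at a given time is small relative to the multipliers at that same time. Two exact principles follow. The first contains Shvartsman's theorem. It also shows that, for Mayer problems with a backward unique optimal trajectory, no differentiability or calmness is needed in the component of the increment of the field that is parallel to the displacement. The second, for problems without state constraints, allows an infinite expansion rate in a group of variables. There the costate may switch once between two reduced adjoint equations.

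*Keywords:* Optimal control; Pontryagin Maximum Principle; State constraints; Non-Lipschitz dynamics; Needle variations; Michel–Penot subdifferential

## 1. Introduction

We study necessary conditions of optimality for the problem

$$
\begin{cases}
\text{Minimize } \psi_0(x(T))+\int_S^T L(t,x(t),u(t))\,dt \quad\text{subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad x(S)=x_0\in\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\\
\psi_j(x(T))\le 0,\ j=1,\dots,r_1,\qquad \varphi_j(x(T))=0,\ j=1,\dots,r_2,\\
g_j(t,x(t))\le 0,\ j=1,\dots,l,\quad t\in[S,T].
\end{cases}\tag{P}
$$

Put $H_\lambda(t,x,u,p)=p\cdot f(t,x,u)-\lambda L(t,x,u)$, and collect the data into vectors

$$F=(f,L),\qquad \Psi=(\psi_0,\dots,\psi_{r_1},\varphi_1,\dots,\varphi_{r_2}),\qquad g=(g_1,\dots,g_l).$$

For the process $(\bar x,\bar u)$ under examination, let $\bar F(t)=F(t,\bar x(t),\bar u(t))$ and

$$D(t,h)=F(t,\bar x(t)+h,\bar u(t))-\bar F(t),\qquad \Delta(t,u)=F(t,\bar x(t),u)-\bar F(t).$$

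The regularity in $x$ required by the PMP has been lowered in several steps. Clarke [5] replaced smoothness by Lipschitz continuity. Following an idea of Łojasiewicz, Sussmann [13] showed that only the optimal vector field has to be regular. Arutyunov and Vinter [1] gave a short proof for an optimal field that is differentiable just at $\bar x(t)$. Shvartsman [12, Theorem 1.3] added state constraints. Using Ioffe's multiplier rule [7], he also admitted Lipschitz costs and endpoint constraints, described by Michel–Penot subdifferentials. The most general result of this kind known to us is Sussmann's [14], where the derivative is replaced by a compact convex set of matrices, called a variational generator.

All these results keep the calmness estimate

$$|D(t,h)|\le c_1(t)|h|,\qquad c_1\in L^1, \tag{1.1}$$

or an integrated form of it. Some other versions replace (1.1) by differentiability of the optimal flow [15] or by a monotone structure, as in [2]. In each case, a perturbation of size $\delta$ moves the trajectory by $O(\delta)$. This already fails at the zero solution of $\dot x=x\log(1/|x|)$.

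The present paper makes no assumption of this type. Smoothing the dynamics and minimizing again does not suffice for this purpose. The resulting minimizers converge only to relaxed trajectories, and for continuous dynamics these need not be limits of ordinary ones [11]. Instead, we keep one finite packet of needle variations and determine the lengths of the needles by a fixed point argument.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $\mathbb B$ is the closed unit ball, $\|\cdot\|$ is the uniform norm, and $b^+$ is the componentwise positive part of $b$.

**Definition 1.1.** A *process* consists of a measurable $u:[S,T]\to U$ and a corresponding solution $x$ with $x(S)=x_0$ and integrable running cost. A feasible process $(\bar x,\bar u)$ is a *Pontryagin local minimizer* if, for some $\varepsilon>0$, no feasible process with

$$\|x-\bar x\|+\operatorname{meas}\{t:u(t)\ne\bar u(t)\}\le\varepsilon$$

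has lower cost.

Every strong local minimizer has this property. We fix such a minimizer, take $\varepsilon\le1$, and impose the following standing hypotheses.

**(H1)** $F$ is measurable in $t$ and continuous in $(x,u)$.

**(H2)** The function $t\mapsto\max_{|h|\le\varepsilon}|D(t,h)|$ is integrable.

**(H3)** $\Psi$ is continuous on $\bar x(T)+\varepsilon\mathbb B$, and $g$ is continuous.

**Definition 1.2.** A *secant approximation* is a sequence of matrix functions $M_k(t,h)$, $B_k(h)$, $G_k(t,h)$, defined for $t\in[S,T]$ and $|h|\le\varepsilon$, with the following properties. The functions $B_k$ and $G_k$ are continuous. The function $M_k$ is measurable in $t$, continuous in $h$, and bounded by an integrable function of $t$ that may depend on $k$. As $k\to\infty$,

$$\int_S^T\max_{|h|\le\varepsilon}|D(t,h)-M_k(t,h)h|\,dt\to0,$$

and, uniformly in $(t,h)$,

$$B_k(h)h\to\Psi(\bar x(T)+h)-\Psi(\bar x(T)),\qquad G_k(t,h)h\to g(t,\bar x(t)+h)-g(t,\bar x(t)).$$

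We write $A_k$ for the first $n$ rows of $M_k$ and $\xi_k^T$ for its last row.

Secant approximations always exist (Proposition 2.1). Some conclusions become stronger under *backward uniqueness*:

**(BU)** If $x$ solves $\dot x=f(t,x,\bar u(t))$ on some interval $[t',T]$, with $|x-\bar x|\le\varepsilon$ and $x(T)=\bar x(T)$, then $x=\bar x$ on $[t',T]$.

Our main result is the following.

**Theorem 1.3.** *Assume (H1)–(H3) and fix any secant approximation. Let $\kappa=1$. If $L\equiv0$, $\xi_k\equiv0$ and (BU) holds, one may take $\kappa=0$ instead. There is a set $\mathcal R\subset(S,T)$ of full measure with the following property. For all nonempty finite sets $\mathcal T\subset\mathcal R$, $V\subset U$ and every $\beta\in(0,\varepsilon]$ there exist:*

*(a) an index $k\ge1/\beta$, disjoint intervals $I_t=[t,t+\ell_t]$ for $t\in\mathcal T$, with $\ell_t\ge0$, and an absolutely continuous arc $h$, such that $h(S)=0$, $\|h\|+\sum_t\ell_t\le\beta$, and $\dot h=A_k(s,h)h$ a.e. outside these intervals;*

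*(b) a vector $\nu=(1,\lambda_1,\dots,\lambda_{r_1},\gamma_1,\dots,\gamma_{r_2})$, where $\lambda_j\ge0$ and $\lambda_j=0$ if $\psi_j(\bar x(T))\le-\beta$;*

*(c) continuous functions $\eta_1,\dots,\eta_l\ge0$, with $\eta_j(s)=0$ whenever $g_j(s,\bar x(s))\le-\beta$;*

*(d) an absolutely continuous solution $p$ of*

$$
\begin{aligned}
\dot p&=-\chi(s)\big[A_k(s,h)^Tp-\xi_k(s,h)-\kappa h\big]+G_k(s,h)^T\eta,\\
-p(T)&=B_k(h(T))^T\nu+h(T),
\end{aligned}\tag{1.2}
$$

*where $\chi$ is the indicator of $[S,T]\setminus\bigcup_t I_t$,*

*such that, for all $t\in\mathcal T$ and $u\in V$,*

$$
\begin{aligned}
&H_1(t,\bar x(t),u,p(t))-H_1(t,\bar x(t),\bar u(t),p(t))\\
&\qquad\le\beta\big(|p(t)|+\kappa\big)+\big(1+|\Delta(t,u)|\big)\max_{s\in I_t}|p(s)-p(t)|.
\end{aligned}\tag{1.3}
$$

The last term in (1.3) comes only from the state constraints, and it vanishes when $\eta=0$ on $I_t$. The first term involves the costate at the time $t$ itself. This matters because, without (1.1), the values of $|p|$ at different times can differ by arbitrarily large factors.

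In particular, let $\kappa=1$, enlarge $\mathcal T$ and $V$, and let $\beta\downarrow0$. By Tychonoff's theorem, the functions $(p,1)/(|p|+1)$ have a pointwise cluster point $(q,w)$, and $|q(t)|+w(t)=1$ for every $t$. By (1.3), $\bar u(t)$ maximizes $H_{w(t)}(t,\bar x(t),\cdot,q(t))$ at every $t\in\mathcal R$ where no state constraint is active.

For arbitrary continuous data we do not claim a differential equation for this limit. We obtain one under additional hypotheses. Let $\Gamma$ be one of the sets $\{0\}$, $[0,\infty)$, $\mathbb R$, and put $Jh=(h,0)\in\mathbb R^{n+1}$.

**(H4)$_\Gamma$** There are $c_1\in L^1$ and a measurable multifunction $\Lambda(t)\subset\mathbb R^{(n+1)\times n}$, with nonempty compact convex values bounded by $c_1(t)$, such that for a.e. $t$ the quantity

$$\operatorname{dist}\big(D(t,h),\ \Lambda(t)h+\Gamma Jh\big)$$

is at most $c_1(t)|h|$ on $\varepsilon\mathbb B$ and is $o(|h|)$ as $h\to0$.

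**(H5)** For a nonempty compact convex set $\mathcal B$ of matrices,

$$\operatorname{dist}\big(\Psi(\bar x(T)+h)-\Psi(\bar x(T)),\ \mathcal Bh\big)=o(|h|).$$

**(H6)** $D_xg$ exists and is continuous.

By *endpoint multipliers* we mean a vector $\nu=(\lambda_0,\dots,\lambda_{r_1},\gamma_1,\dots,\gamma_{r_2})$ with all $\lambda_j\ge0$ and with $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$.

**Theorem 1.4.** *Assume (H1)–(H3), (H4)$_\Gamma$, (H5), (H6), and one of the following:*

*(i) $\Gamma=\{0\}$;*

*(ii) $\Gamma=[0,\infty)$;*

*(iii) $\Gamma=\mathbb R$, $L\equiv0$, the matrices in $\Lambda(t)$ have zero last row, and (BU) holds.*

*Then there exist endpoint multipliers $\nu$, a matrix $B\in\mathcal B$, a measurable selection $\binom{A}{\xi^T}$ of $\Lambda$, finite nonnegative Borel measures $\mu_j$ supported on $\{t:g_j(t,\bar x(t))=0\}$, and a nondecreasing function $w:[S,T]\to[0,\lambda_0]$, such that $(\nu,\mu)\ne0$ and the solution of*

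$$p(t)=-B^T\nu+\int_t^T(A^Tp-w\xi)\,ds-\sum_{j=1}^l\int_{[t,T]}\nabla_xg_j(s,\bar x(s))\,d\mu_j(s)\tag{1.4}$$

*satisfies*

$$H_{w(t)}(t,\bar x(t),\bar u(t),p(t))=\max_{u\in U}H_{w(t)}(t,\bar x(t),u,p(t))\quad\text{a.e.}\tag{1.5}$$

*In cases (i) and (iii) one can take $w\equiv\lambda_0$.*

By Proposition 2.3, case (i) contains [12, Theorem 1.3]. It does not need the uniqueness of trajectories, the bound over all of $U$, or the inactivity of the state constraints at $T$ assumed there. Case (i) is essentially known from [14]. The new cases are (ii) and (iii). In (iii) the classical conclusion holds although the component of $D(t,h)$ along $h$ is restricted only by continuity, (H2) and (BU). For $n=1$ and $L\equiv0$, hypothesis (H4)$_{\mathbb R}$ always holds.

When the singular term acts on only some of the variables, the conclusion takes a different form. Split $x=(x',x'')$ with $\dim x''\ge1$. Split $\xi$ in the same way, and let $A_{11},A_{22}$ be the diagonal blocks of $A$.

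**Theorem 1.5.** *Assume (H1)–(H3), (H5) and $l=0$. Let $\theta:(0,\varepsilon]\to[0,\infty)$ be continuous, with $\theta(s)\to\infty$ and $s\theta(s)\to0$ as $s\downarrow0$. Suppose that (H4)$_{\{0\}}$ holds with $D$ replaced by*

$$D(t,h)-\big(0,\ \theta(|h''|)h'',\ 0\big),$$

*where the subtracted term is zero for $h''=0$. Then there exist endpoint multipliers $\nu\ne0$, a matrix $B\in\mathcal B$, a measurable selection $\binom{A}{\xi^T}$ of $\Lambda$, a time $\tau\in[S,T]$, and solutions of*

$$-\dot p'=A_{11}^Tp'-\lambda_0\xi',\quad -p'(T)=(B^T\nu)',\qquad\qquad -\dot p''=A_{22}^Tp'',\quad p''\not\equiv0,\tag{1.6}$$

*such that $\bar u(t)$ maximizes over $U$*

$$H_0(t,\bar x(t),\cdot,(0,p''(t)))\ \text{ a.e. on }(S,\tau),\qquad H_{\lambda_0}(t,\bar x(t),\cdot,(p'(t),0))\ \text{ a.e. on }(\tau,T).$$

*If $(B^T\nu)''\ne0$, then $\tau=T$ and $-p''(T)=(B^T\nu)''$.*

Several ingredients of the proofs come from earlier work. Approximating continuous maps by regular ones with unbounded derivatives is an idea of Warga [16]. Adjoint equations adjusted to give an exact increment formula are used in control improvement methods for smooth problems [3]. Our multipliers are those of the quadratic penalty method [8], and the map on the simplex in Lemma 3.1 is Nash's [10]. Unlike [14], we do not treat discontinuous fields.

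The paper is organized as follows. Section 2 constructs secant approximations and relates them to the Michel–Penot subdifferential. Section 3 selects the needle variations and computes the resulting increments. Section 4 proves the three theorems. The examples of Section 5 show that (BU), the weight $w$ and the switching time $\tau$ are needed.

## 2. Secant approximations and the Michel–Penot subdifferential

Put $\zeta_k(h)=|h|^2/(|h|^2+k^{-2})$. If $\Phi$ is continuous on $\varepsilon\mathbb B$ and $\Phi(0)=0$, then

$$\max_{|h|\le\varepsilon}(1-\zeta_k(h))|\Phi(h)|\to0.\tag{2.1}$$

Note also that $\zeta_k(h)/|h|\le\min\{k,k^2|h|\}$.

**Proposition 2.1.** *Under (H1)–(H3) a secant approximation exists.*

**Proof.** Take $M_k=D(t,h)h^T/(|h|^2+k^{-2})$. Then $|M_k|\le k|D|$ and $D-M_kh=(1-\zeta_k)D$. Now apply (2.1), (H2) and dominated convergence. The same formula works for $\Psi$ and $g$, by uniform continuity. ∎

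**Lemma 2.2.** *Under (H1), (H2) and (H4)$_\Gamma$ one can take*

$$M_k=M_k^0+a_kJ+E_k,\qquad M_k^0(t,h)\in\Lambda(t),\quad a_k(t,h)\in\Gamma,\quad |E_k(t,h)|\le\delta(t,|h|).$$

*Each term is measurable in $t$, continuous in $h$ and integrably bounded for fixed $k$. Moreover, $\delta(t,s)\le2c_1(t)$ and $\delta(t,s)\downarrow0$ as $s\downarrow0$.*

*Under (H3) and (H5) one can take $B_k=B_k^0+E_k'$, where $B_k^0(h)\in\mathcal B$ and $\sup_k|E_k'(h)|\to0$ as $h\to0$.*

**Proof.** For $h\ne0$, let $(M,a)$ minimize

$$|D(t,h)-Mh-aJh|^2+|h|^4|M|^2$$

over $\Lambda(t)\times\Gamma$. The quadratic part of this function is positive definite. Hence the minimizer is unique and continuous in $h\ne0$. It is measurable in $t$ by the measurable selection theorem [4, Chapter III].

Let $R=D-Mh-aJh$. Comparison with a pair attaining the distance in (H4)$_\Gamma$ gives

$$|R|\le\operatorname{dist}(D,\Lambda h+\Gamma Jh)+c_1|h|^2 .$$

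Thus $\delta(t,s)=\sup_{0<|h|\le s}|R(t,h)|/|h|$ has the stated properties. Choose a measurable selection $\bar M$ of $\Lambda$ and put

$$M_k^0=\zeta_kM+(1-\zeta_k)\bar M,\qquad a_k=\zeta_ka,\qquad E_k=\zeta_kRh^T/|h|^2,$$

with the values $\bar M,0,0$ at $h=0$. Since $|a||h|\le|D|+3c_1|h|$, these functions are continuous at $h=0$ and integrably bounded. Finally,

$$D-M_kh=(1-\zeta_k)(D-\bar Mh),$$

so (2.1) and dominated convergence apply. For $\Psi$, use the same construction without $t$ and $a$. ∎

For a function $\phi:\mathbb R^n\to\mathbb R$ that is Lipschitz near $x$, the Michel–Penot derivative [9] is

$$d^\circ\phi(x;h)=\sup_e\limsup_{s\downarrow0}s^{-1}\big[\phi(x+s(e+h))-\phi(x+se)\big].$$

It is the support function of a nonempty compact convex set, the subdifferential $\partial^\circ\phi(x)$. The following fact is known; compare [14].

**Proposition 2.3.** *Assume (H1). Suppose that, for a.e. $t$, the map $f(t,\cdot,\bar u(t))$ is differentiable and calm at $\bar x(t)$ and $L(t,\cdot,\bar u(t))$ is Lipschitz, both on $\bar x(t)+\varepsilon\mathbb B$ and with integrable constants. Suppose that $\Psi$ is Lipschitz near $\bar x(T)$. Then (H2), (H4)$_{\{0\}}$ and (H5) hold, with*

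$$\Lambda(t)=\Big\{\tbinom{D_xf(t,\bar x(t),\bar u(t))}{\xi^T}:\ \xi\in\partial_x^\circ L(t,\bar x(t),\bar u(t))\Big\}$$

*and with $\mathcal B$ the set of matrices whose rows lie in the Michel–Penot subdifferentials at $\bar x(T)$ of the corresponding components of $\Psi$.*

**Proof.** Take $e=0$ in the definition of $d^\circ\phi(x;h)$, and $e=h$ in that of $d^\circ\phi(x;-h)$. It follows that every cluster value of $s^{-1}[\phi(x+sh)-\phi(x)]$ as $s\downarrow0$ lies in

$$[-d^\circ\phi(x;-h),\,d^\circ\phi(x;h)]=\partial^\circ\phi(x)\cdot h.$$

The distance from this quotient to that interval is Lipschitz in $h$, uniformly in $s$. It therefore tends to zero uniformly on the unit sphere. Applied to each scalar function, this gives the required $o(|h|)$ estimates. The integrable bounds follow from the assumed constants.

For $L$, the supremum and the upper limit may be taken over rational $e$ and $s$. Hence the support function of $\Lambda(t)$ is measurable in $t$, and so is $\Lambda$ [4, Chapter III]. ∎

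The next lemma defines the set $\mathcal R$.

**Lemma 2.4.** *Under (H1) and (H2) there is a set $\mathcal R\subset(S,T)$ of full measure with the following property. Given $t\in\mathcal R$, $u\in U$ and $\delta_0>0$, there exist $r>0$ and a measurable $v:[S,T]\to U$ such that $\max_{|h|\le\varepsilon}|F(s,\bar x(s)+h,v(s))|$ is integrable and*

$$\int_t^{t+\ell}\max_{|h|\le r}\big|F(s,\bar x(s)+h,v(s))-\bar F(s)-\Delta(t,u)\big|\,ds\le\delta_0\ell,\qquad 0\le\ell\le r.\tag{2.2}$$

**Proof.** Let $U_0$ be a countable dense subset of $U$. For $u'\in U_0$ and $N\in\mathbb N$, put $v(s)=u'$ if $\max_{|h|\le\varepsilon}|F(s,\bar x(s)+h,u')|\le N$, and $v(s)=\bar u(s)$ otherwise. Each of the countably many maps

$$\Phi_v(s)=F(s,\bar x(s)+\cdot\,,v(s))-\bar F(s)$$

is Bochner integrable with values in $C(\varepsilon\mathbb B;\mathbb R^{n+1})$. Their common Lebesgue points in $(S,T)$ form a set $\mathcal R$ of full measure [6, Section II.2].

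Given $t,u,\delta_0$, choose $u'\in U_0$ with $|\Delta(t,u')-\Delta(t,u)|\le\delta_0/3$. Then choose $N$ so large that $v(t)=u'$. The function $\Phi_v(t)$ is continuous and equals $\Delta(t,u')$ at $h=0$. Together with the Lebesgue point property, this gives (2.2) for small $r$. ∎

## 3. Calculation of increments

Fix $\mathcal T,V,\beta$ and $\kappa$ as in Theorem 1.3. For $i=(t,u)\in\mathcal T\times V$ write $\Delta_i=\Delta(t,u)$. Let $v_i$ be given by Lemma 2.4 with $\delta_0=\beta/(2\operatorname{card}V)$. Choose $r\in(0,\beta]$ so small that:

- (2.2) holds for every $i$;
- distinct points of $\mathcal T\cup\{T\}$ are more than $r$ apart;
- for $|h|\le r$, the increments of $\Psi$ and $g$ in Definition 1.2 have norm at most $\beta/2$.

These choices do not depend on $k$.

Let $e=(e_i)$ satisfy $e_i\ge0$ and $\sum e_i\le r$. Put $\ell_t=\sum_{u\in V}e_{(t,u)}$. Divide $I_t=[t,t+\ell_t]$, in a fixed order, into consecutive intervals of lengths $e_{(t,u)}$. Let $u^e$ equal $v_i$ on the interval with index $i$, and $\bar u$ elsewhere. As before, $\chi$ is the indicator of the complement of $\bigcup I_t$.

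Now fix $k$. To a continuous arc $h$ with $\|h\|\le r$ we associate the approximate constraint values

$$y=\Psi(\bar x(T))+B_k(h(T))h(T),\qquad b(s)=g(s,\bar x(s))+G_k(s,h(s))h(s),$$

where $y=(y_0,\dots,y_{r_1+r_2})$. We also associate with $h$ the multipliers

$$\lambda_j=ky_j^+\ \ (1\le j\le r_1),\qquad \gamma_j=ky_{r_1+j}\ \ (1\le j\le r_2),\qquad \eta=kb^+.\tag{3.1}$$

Given $(h,e)$, the linear equation (1.2) determines $p$. Set

$$N_t=|p(t)|+\kappa,\qquad o_t=\max_{s\in I_t}|p(s)-p(t)|,$$

$$d_i=(p(t),-1)\cdot\Delta_i-\beta N_t-(1+|\Delta_i|)\,o_t,\qquad i=(t,u).$$

Condition (1.3) says exactly that all $d_i\le0$.

**Lemma 3.1.** *For every $k$ there is a pair $(h,e)$ such that*

$$\|h\|+\sum_ie_i=r,\tag{3.2}$$

$$\dot h=\chi A_k(s,h)h+(1-\chi)\big[f(s,\bar x+h,u^e)-\dot{\bar x}\big],\qquad h(S)=0,\tag{3.3}$$

*and one of the following holds:*

*(A) $d_i\le0$ for all $i$;*

*(B) $d_i>0$ whenever $e_i>0$.*

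**Proof.** Let $X$ be the closed ball of radius $r$ in $C([S,T];\mathbb R^n)$. Let $\Sigma$ be the simplex of vectors $\sigma=(\sigma_i)\ge0$ with sum $1$. For $(h,\sigma)\in X\times\Sigma$, put $e=(r-\|h\|)\sigma$ and solve the linear equation

$$\dot{\hat h}=\chi A_k(s,h)\hat h+(1-\chi)\big[f(s,\bar x+h,u^e)-\dot{\bar x}\big],\qquad \hat h(S)=0.$$

With $\pi$ the nearest point projection onto $r\mathbb B$, consider the self-map of $X\times\Sigma$

$$(h,\sigma)\longmapsto\Big(\pi\circ\hat h,\ \frac{\sigma+d^+}{1+\sum_id_i^+}\Big).$$

The coefficients of the linear equations for $\hat h$ and $p$ have a common integrable bound. By dominated convergence, they depend continuously in $L^1$ on $(h,\sigma)$. So $\hat h$ and $p$ depend continuously on $(h,\sigma)$ in the uniform norm, and $d$ is continuous. The arcs $\hat h$ are equicontinuous. Schauder's theorem therefore gives a fixed point $(h,\sigma)$.

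If $\|h\|=r$, then $e=0$, so $\hat h=0$ and $h=0$, which is impossible. Hence $\|h\|<r$ and $\hat h=h$. This proves (3.2) and (3.3). The second component of the fixed point equation reads $\sigma\sum_id_i^+=d^+$. This gives (A) if $d^+=0$, and (B) otherwise. ∎

For such a pair, define the approximate increment of the running cost by

$$\dot z=\chi\big[\xi_k(s,h)\cdot h+\kappa|h|^2\big]+(1-\chi)\big[L(s,\bar x+h,u^e)-L(s,\bar x,\bar u)\big],\qquad z(S)=0.\tag{3.4}$$

When $\kappa=0$ we have $z\equiv0$.

**Lemma 3.2.** *If (B) holds, then*

$$|h(t+\ell_t)|+|z(t+\ell_t)|\ge\tfrac12\beta\ell_t,\qquad t\in\mathcal T,\tag{3.5}$$

*and*

$$y_0-\psi_0(\bar x(T))+z(T)+|h(T)|^2+k\Big[\sum_{j=1}^{r_1}(y_j^+)^2+\sum_{j>r_1}y_j^2+\int_S^T|b^+|^2ds\Big]\le0.\tag{3.6}$$

**Proof.** Let $W=p\cdot h-z$, so that $W(S)=0$. When $W$ is differentiated using (1.2), (3.3) and (3.4), the terms containing $M_k$ cancel:

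$$\dot W=\eta\cdot G_kh+(1-\chi)\,(p,-1)\cdot\big[F(s,\bar x+h,u^e)-\bar F\big].\tag{3.7}$$

Since $g(s,\bar x(s))\le0$, the first term satisfies

$$\eta\cdot G_kh=kb^+\cdot\big(b-g(s,\bar x)\big)\ge k|b^+|^2.$$

Consider the second term on $I_t$. If $e_i>0$, then $d_i>0$. Hence, throughout the interval with index $i$,

$$(p(s),-1)\cdot\Delta_i\ge\beta N_t+o_t\ge\beta(N_t+o_t).$$

Replacing the bracket in (3.7) by $\Delta_i$ on each such interval changes the integral over $I_t$ by at most

$$(N_t+o_t)\,\delta_0\ell_t\operatorname{card}V=\tfrac12\beta\ell_t(N_t+o_t),$$

by (2.2). For $\kappa=0$ we use here that the last component of $F$ vanishes. Thus the second term of (3.7) has integral at least $\frac12\beta\ell_t(N_t+o_t)$ over $I_t$. Consequently,

$$W(t+\ell_t)\ge\tfrac12\beta\ell_t(N_t+o_t),\qquad W(T)\ge k\int_S^T|b^+|^2ds.\tag{3.8}$$

If $\ell_t>0$, then $N_t>0$. This is clear for $\kappa=1$, and for $\kappa=0$ the inequality $d_i>0$ forces $p(t)\ne0$. At the time $t+\ell_t$ we also have $W\le(N_t+o_t)(|h|+|z|)$. Dividing the first inequality in (3.8) by $N_t+o_t$ gives (3.5).

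Finally,

$$-W(T)=\nu\cdot\big(y-\Psi(\bar x(T))\big)+|h(T)|^2+z(T).$$

Insert (3.1), use the feasibility of $\bar x$, and apply the second inequality in (3.8). This gives (3.6). ∎

Neither (3.5) nor (3.6) contains $p$ or a bound on the secant matrices. This allows us to let $k\to\infty$.

## 4. The proof of the Maximum Principle

### 4.1. Continuous data: proof of Theorem 1.3

For each $k$, take a pair $(h_k,e^k)$ from Lemma 3.1. Properties (a)–(d) hold for all large $k$, by (3.1)–(3.3), the choice of $r$ and Definition 1.2. It is therefore enough to show that (A) holds for infinitely many $k$. Suppose instead that (B) holds for all large $k$.

By (3.3), (3.4) and Definition 1.2,

$$(\dot h_k,\dot z_k)=F(s,\bar x+h_k,u^{e^k})-\bar F+(0,\kappa\chi_k|h_k|^2)+R_k,\qquad R_k\to0\ \text{ in }L^1.$$

The other terms on the right have a common integrable bound. Along a subsequence, $e^k\to e$ and $(h_k,z_k)\to(h,z)$ uniformly. For all but finitely many $s$, we have $u^{e^k}(s)=u^e(s)$ and $\chi_k(s)=\chi(s)$ once $k$ is large. By dominated convergence, $(x,u^e)$ with $x=\bar x+h$ is a process, and

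$$z(t)=\int_S^t\big[L(s,x,u^e)-L(s,\bar x,\bar u)+\kappa\chi|h|^2\big]ds.\tag{4.1}$$

Relations (3.2) and (3.5) pass to the limit.

The vectors $y$ converge to $\Psi(x(T))$, and the functions $b$ converge uniformly to $g(\cdot,x(\cdot))$. The terms of (3.6) outside the square bracket are bounded, so the bracket tends to zero. Thus $(x,u^e)$ is feasible. The state constraints hold at every time because $g$ is continuous.

Let $\mathcal J$ denote the cost. Dropping the bracket in (3.6) and passing to the limit, we obtain

$$\mathcal J(x,u^e)-\mathcal J(\bar x,\bar u)+\kappa\int_S^T\chi|h|^2ds+|h(T)|^2\le0.$$

By (3.2) and local minimality, the difference of costs is nonnegative. Hence all three terms vanish. In particular $h(T)=0$, and then $z(T)=0$ by (4.1).

Let $t'$ be the right end of the last interval $I_t$ of positive length, or $t'=S$ if $e=0$. On $(t',T]$ we have $u^e=\bar u$ and $\chi=1$. It follows that $h=0$ on $[t',T]$: for $\kappa=1$ because the integral above vanishes, and for $\kappa=0$ by (BU). By (4.1), $z=0$ on $[t',T]$ as well.

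If $e\ne0$, this contradicts (3.5). If $e=0$, then $h\equiv0$, which contradicts (3.2). ∎

### 4.2. Limiting procedure

Direct the triples $\alpha=(\mathcal T,V,\beta)$ by enlarging $\mathcal T,V$ and decreasing $\beta$. For each triple, choose objects as in Theorem 1.3.

Suppose that each $\alpha$ is assigned a point of a fixed compact metrizable space, and fix a cluster point of this net. For every $(t,u)\in\mathcal R\times U$ there is then a sequence $\alpha_i$, with $t\in\mathcal T_i$, $u\in V_i$ and $\beta_i\to0$, along which the assigned points converge to that cluster point. We call it a *$(t,u)$-sequence*. From now on $i$ indexes such a sequence.

We use secant approximations built from Lemma 2.2. The assigned point always includes $B_k^0(h(T))\in\mathcal B$ and the selection $M_k^0(\cdot,h(\cdot))$ of $\Lambda$. The selections of $\Lambda$ form a closed, convex, integrably bounded subset of $L^1$. This set is weakly compact by the Dunford–Pettis theorem, and it is weakly metrizable because $L^1$ is separable. Denote the corresponding components of the cluster point by $B$ and $M=\binom A{\xi^T}$.

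Along a $(t,u)$-sequence:

- $h_i\to0$ uniformly and $\chi_i\to1$ in measure;
- $B_{k_i}(h_i(T))\to B$;
- $E_i:=E_{k_i}(\cdot,h_i)\to0$ in $L^1$;
- $M_i^0:=M_{k_i}^0(\cdot,h_i)\to M$ weakly, with $|M_i^0|\le c_1$.

Hence, if uniformly bounded functions $Y_i$ converge in measure to $Y$ on an interval $I$, then

$$\int_I\chi_i(M_i^0+E_i)^TY_i\,ds\to\int_IM^TY\,ds.\tag{4.2}$$

### 4.3. Radial singularities: proof of Theorem 1.4

Take $M_k,B_k$ from Lemma 2.2, and let

$$G_k(t,h)=G(t,h)=\int_0^1D_xg(t,\bar x(t)+sh)\,ds.$$

Use $\kappa=1$ in cases (i) and (ii). In case (iii) the construction gives $\xi_k=0$, and we use $\kappa=0$.

For each $\alpha$, introduce the integrating factor

$$\rho(t)=c\exp\Big(-\int_t^T\chi(s)\,a_k(s,h(s))\,ds\Big),$$

and put

$$q=\rho p,\qquad \hat\nu=c\nu,\qquad d\hat\mu=\rho\eta\,dt,\qquad \hat w=\kappa\rho.$$

The constant $c>0$ is fixed by the condition $|\hat\nu|+\sum_j\hat\mu_j([S,T])=1$. The term $a_k$ then disappears from (1.2):

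$$
\begin{aligned}
q(t)={}&-B_k(h(T))^T\hat\nu-c\,h(T)+\int_t^T\chi\big[(M_k^0+E_k)^T(q,-\hat w)-\hat wh\big]ds\\
&-\int_t^TG(s,h)^Td\hat\mu .
\end{aligned}\tag{4.3}
$$

In all three cases $\hat w$ is nondecreasing and $0\le\hat w\le c\le1$. By Gronwall's lemma, $q$ is bounded uniformly in $\alpha$.

On $I_t$ the factor $\rho$ is constant and $\dot p=G^T\eta$. Multiplying (1.3) by $\rho(t)$ therefore gives

$$(q(t),-\hat w(t))\cdot\Delta(t,u)\le\beta(|q(t)|+1)+C(t,u)\sum_j\hat\mu_j(I_t),\tag{4.4}$$

with $C(t,u)$ independent of $\alpha$.

Add three components to the assigned point of Section 4.2: the vector $\hat\nu$, the measures $\hat\mu$ with the weak\* topology, and the function $\hat w$ with the $L^1$ topology. The last of these lies in a compact set by Helly's theorem. Call their cluster values $\nu,\mu,w$.

The measures are nonnegative, so the normalization is preserved and $(\nu,\mu)\ne0$. Properties (b) and (c) give the sign, slackness and support conditions. We may take $w$ nondecreasing, with values in $[0,\lambda_0]$. In case (i), $w\equiv\lambda_0$. Now let $p$ denote the unique solution of (1.4).

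Fix $u\in U$ and a point $t\in\mathcal R$ at which $w$ is continuous and no $\mu_j$ has an atom. Take a $(t,u)$-sequence. The last integral in (4.3) converges to the measure term of (1.4) at every time that is not an atom. The remaining terms are bounded and equicontinuous, so they converge uniformly along a subsequence. By (4.2) and the uniqueness of the solution of (1.4), $q_i\to p$ at all times that are not atoms.

Moreover, $\hat w_i(t)\to w(t)$ by monotonicity. The masses in (4.4) tend to zero, since $I_t$ shrinks to $t$ and $t$ is not an atom. Hence

$$(p(t),-w(t))\cdot\Delta(t,u)\le0.$$

The excluded times form a null set that does not depend on $u$. This proves (1.5). In case (iii), $L$ and $\xi$ vanish, so $w$ may be replaced by $\lambda_0$. ∎

### 4.4. Infinite expansion rate: proof of Theorem 1.5

Put $\theta_k=\min\{\theta,k\}$, with $\theta_k(0)=k$, and let $J''h=(0,h'',0)$. Apply Lemma 2.2 to the modified increment, and add $\theta_k(|h''|)J''$ to the resulting matrices. This gives a secant approximation, because $s\theta_k(s)\to s\theta(s)$ uniformly.

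Use Theorem 1.3 with $\kappa=1$. Set $\hat\nu=\nu/|\nu|$ and $Y=(p,-1)/|\nu|$. Let $Q$ be the $x''$-component of $Y$, and let $P$ consist of the other components. Since $l=0$, relations (1.2) and (1.3) become

$$\dot Y=-\vartheta\,(0,Q,0)-\chi\big((M_k^0+E_k)^TY-h/|\nu|,\ 0\big),\tag{4.5}$$

$$Y(t)\cdot\Delta(t,u)\le2\beta|Y(t)|,\tag{4.6}$$

where $\vartheta=\chi\,\theta_k(|h''|)$. The last term of (4.5) is bounded by $c_2|Y|$, where $c_2=3c_1+1$. The function $\omega=|Q|^2/|Y|^2$ therefore satisfies

$$\big|\dot\omega+2\vartheta\,\omega(1-\omega)\big|\le4c_2.\tag{4.7}$$

So $\omega(t)-4\int_S^tc_2\,ds$ is nonincreasing, and $\int_S^T\vartheta\,\omega(1-\omega)\,ds$ is bounded uniformly in $\alpha$.

Let $\mathcal D$ be a countable dense subset of $[S,T]$ containing $T$. Add $\hat\nu$ and the unit vectors $Y(s)/|Y(s)|$, $s\in\mathcal D$, to the assigned point. The cluster value of $\hat\nu$, which we now call $\nu$, is a unit vector of endpoint multipliers.

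*The switching time.* Take a $(t,u)$-sequence. By Helly's theorem we may assume that $\omega_i\to\omega_*$ pointwise. Since $\vartheta_i\to\infty$ in measure, $\omega_*\in\{0,1\}$ almost everywhere. Hence the one-sided limits of $\omega_*$ lie in $\{0,1\}$.

By (4.7), $\omega_*$ cannot rise from $0$ to $1$ over a short interval. So there is $\tau\in[S,T]$ such that $\omega_*=1$ on $(S,\tau)$ and $\omega_*=0$ on $(\tau,T)$. The values on $\mathcal D$ determine $\tau$, so $\tau$ does not depend on the sequence.

By the monotonicity noted after (4.7), the convergence is locally uniform on both open intervals. If $\tau<T$, it is uniform up to $T$, because $\omega_i(s')\le\omega_i(s)+4\int_s^Tc_2$ for $s'\ge s$.

*The interval $(\tau,T)$.* Let $\tau<s<T$. On $[s,T]$ we have $|Q_i|/|P_i|\to0$ uniformly, and $|\dot P_i|\le2c_2|P_i|$ for large $i$. Also $Y_i(T)\to(-B^T\nu,-\lambda_0)$. Thus the $P_i$ are bounded and equicontinuous on $[s,T]$, and $Q_i\to0$ there.

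By (4.2) and (4.5), $Y_i\to(p',0,-\lambda_0)$ on $[s,T]$, with $p'$ as in (1.6). For $t>\tau$, (4.6) now gives the second maximum condition. We have also shown that $\tau<T$ implies $(B^T\nu)''=0$.

*The interval $(S,\tau)$.* If $\tau=S$, any nonzero solution $p''$ will do. Otherwise fix $s_0\in\mathcal D\cap(S,\tau)$ and put

$$\rho_i(s)=|Q_i(s_0)|^{-1}\exp\int_{s_0}^s\vartheta_i,\qquad q_i=\rho_iQ_i.$$

Then $|q_i(s_0)|=1$ and $|\dot q_i|\le c_2\,\omega_i^{-1/2}|q_i|$. On compact subintervals of $(S,\tau)$, the $q_i$ are therefore bounded and equicontinuous, and $\rho_iP_i\to0$.

Apply (4.2) to $\rho_iY_i$. It follows that $q_i$ converges to a nonzero solution $p''$ of the second equation in (1.6). The cluster point determines $p''(s_0)$, so $p''$ does not depend on the sequence. For $t<\tau$, multiplying (4.6) by $\rho_i(t)$ and passing to the limit gives the first maximum condition.

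*The terminal value of $p''$.* Suppose that $(B^T\nu)''\ne0$. Then $\tau=T$ and $\lim\omega_i(T)>0$. By (4.7), the $\omega_i$ are bounded away from zero near $T$ for large $i$. The preceding argument therefore applies with $s_0=T$, with $\rho_iP_i\to0$ boundedly and almost everywhere. It shows that $p''(T)$ is a positive multiple of $-(B^T\nu)''$. Rescaling $p''$ completes the proof. ∎

## 5. Examples

In each example $S=0$, $x_0=0$, and $(\bar x,\bar u)$ is the zero process. We write $\phi(x)=x\max\{\log(1/|x|),0\}$, with $\phi(0)=0$.

**Example 5.1 (a problem without calmness).** Minimize $x_1(T)$ subject to $x_2(T)=0$ and

$$\dot x=(x_2,\,-x_1+u)+a(x)x,\qquad u\in\{0,1\}.$$

Here $a$ is any continuous function on $\mathbb R^2\setminus\{0\}$ such that $a(x)x\to0$ as $x\to0$ and $a(x)\ge\log|x|$ near $0$.

Near the origin, nonzero uncontrolled solutions satisfy $\frac d{dt}|x|\ge|x|\log|x|$. They cannot reach $0$, so (BU) holds. If the zero process were a local minimizer, Theorem 1.4(iii) would give a nonzero sinusoid $p_2$ of period $2\pi$ with $p_2\le0$ on $[0,T]$. Hence it is not a Pontryagin local minimizer when $T>\pi$.

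For $a=\log(1/|x|)$, the uncontrolled flow over a time $t$ changes $|x|$ into $|x|^{\exp(-t)}$. It is not calm at $0$ for any $t>0$, so the results of [1,12,14,15] do not apply. For $a=|x|^{-1/2}$, even forward uniqueness fails.

**Example 5.2 ((BU) cannot be omitted from case (iii)).** Minimize $x(2)$, where $U=[-1,1]$ and

$$\dot x=u\ \text{ on }[0,1],\qquad \dot x=-\operatorname{sgn}(x)|x|^{1/2}\ \text{ on }(1,2].$$

Every trajectory with $|x(1)|\le1/4$ ends at $0$, so the zero process is a strong local minimizer. Hypothesis (H4)$_{\mathbb R}$ holds with $\Lambda=\{0\}$. However, (1.4) gives $p\equiv-\lambda_0\ne0$, and (1.5) fails on $[0,1]$.

**Example 5.3 (one cannot require $w\equiv\lambda_0$ in case (ii)).** Minimize $x(2)-2\int_0^1u\,dt$, where $U=[0,1]$ and

$$\dot x=u\ \text{ on }[0,1],\qquad \dot x=\phi(x)\ \text{ on }(1,2].$$

The cost equals $x(1)^{\exp(-1)}-2x(1)$, which is nonnegative for small $x(1)\ge0$. So the zero process is a strong local minimizer. Hypothesis (H4)$_{[0,\infty)}$ holds with $\Lambda=\{0\}$. Here $p\equiv-\lambda_0\ne0$, and (1.5) forces $w\le\lambda_0/2$ on $[0,1)$.

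**Example 5.4 (both regimes of Theorem 1.5 occur).** Minimize $-x'(2)$ subject to $x''(2)=0$, where $U=[-1,1]$ and

$$(\dot x',\dot x'')=\begin{cases}(|u|,\ \phi(x'')+|u|)&\text{on }[0,1],\\ (-|u|,\ \phi(x'')+u)&\text{on }(1,2].\end{cases}$$

The function $\phi$ satisfies Osgood's uniqueness condition, so $x''\ge0$ on $[0,1]$. Hence $x''(1)\ge\int_0^1|u|\,dt$. Returning $x''$ to zero requires $\int_1^2|u|\,dt\ge x''(1)$. Thus $x'(2)\le0$ for every feasible process, and the zero process is optimal.

Apply Theorem 1.5 with $\theta(s)=\log(1/s)$, $\Lambda=\{0\}$ and $\mathcal B=\{D_x\Psi\}$. The first maximum condition fails on $(1,2)$, so $\tau\le1$. Then $\gamma_1=0$ and $p'\equiv\lambda_0>0$, so the second maximum condition fails on $(0,1)$. Therefore $\tau=1$.
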